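# THE ATTAINABLE ACCURACY OF INTERPOLATORY STABILIZATION METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Groetsch's iteration evaluates a closed operator at data with noise level $\delta$ by interpolating $1/t$ at positive nodes, and it reaches orders arbitrarily near $O(\delta)$. We determine how near the best nodes can come. For differentiation on the line and any nonzero function, the error under worst-case noise is at least of order $\delta\log^{1/2}(1/\delta)$ with positive nodes and $\delta\log^{1/4}(1/\delta)$ with real nodes. This holds even if the nodes depend on the data, as they do for conjugate gradients. On band-limited functions both orders are attained, and complex nodes give $O(\delta)$. For the same operator we find the exact orders on general source sets and, for nodes fixed *a priori*, the best asymptotic constants on band-limited functions.

*Key words and phrases.* Unbounded operator, stabilized evaluation, saturation, residual polynomial.

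## 1. Introduction

The value $Lx$ of an unbounded operator can be recovered from noisy data only after the data have been smoothed. Morozov's smoother saturates at the order $\delta^{2/3}$ [4]. Groetsch [3] passed this barrier with an iteration that uses one inverse, $(I+L^*L)^{-1}$, and comes from interpolating $1/t$ at positive nodes. For sufficiently smooth $x$ it reaches every order $\delta^{1-\varepsilon}$. We ask what other nodes could achieve, and in particular whether they can reach $O(\delta)$.

The answer depends on where the nodes may lie. For differentiation on the line, positive nodes miss $O(\delta)$ by at least a factor $\log^{1/2}(1/\delta)$ at every nonzero $x$, and real nodes by at least $\log^{1/4}(1/\delta)$. These factors are exact for band-limited $x$, where complex nodes lose nothing (Theorems 2.1 and 3.1). Thus steps taken in the *wrong* direction improve the order. Theorem 3.2 gives the exact order on each source set of the form (4) below, and Theorem 4.1 gives best constants for band-limited functions and *a priori* nodes. Section 5 exhibits the same losses for an explicit analytic function on an interval.

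Positive nodes account for many classical methods, including conjugate gradients, which is order optimal under all Hölder source conditions [11]. The closest earlier work known to us is the theory of saturation and generalized qualification of Mathé [9] and of Herdman, Spies and Temperini [5], [6]. Its results on spectral methods concern a given one-parameter family of linear filters. For the Landweber filter alone, a logarithmic loss can be read off from its exponential form. Our lower bounds hold for all admissible nodes at once, in any number, chosen after the data are seen. The underlying idea, that restrictions on the zeros of polynomials limit the order of their entire limits, goes back to Laguerre and to Lindwart and Pólya [8].

## 2. A family of iterative methods

Let $L:\mathcal D(L)\subseteq H_1\to H_2$ be a closed, densely defined operator between complex Hilbert spaces, and put $\widetilde L=(I+L^*L)^{-1}$. If $\{\Pi_t\}$ is the spectral family of $\widetilde L$, then $\mathcal D(L)=R(\widetilde L^{1/2})$ and
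$$\|Lu\|^2=\int_0^1\frac{1-t}{t}\,d\|\Pi_tu\|^2. \tag{1}$$
Given $\|x^\delta-x\|\le\delta$, the method of [3] approximates $Lx$ by $Lx_n^\delta$, where
$$x_j^\delta=x_{j-1}^\delta+\beta_j\widetilde L(x^\delta-x_{j-1}^\delta),\qquad x_0^\delta=0. \tag{2}$$
Equivalently,
$$x_n^\delta=(I-p(\widetilde L))x^\delta,\qquad p(t)=\prod_{j=1}^n(1-\beta_jt). \tag{3}$$
We call the $\beta_j$ *steps*. Their reciprocals are the *nodes*, at which $(1-p(t))/t$ interpolates $1/t$.

For $m=1,2,\dots$, let $\mathcal P_m$ consist of the polynomials in (3), of any degree, with $\beta_j^m>0$ for all $j$. So $\mathcal P_1$ corresponds to positive nodes and $\mathcal P_2$ to real nodes. Let $\mathcal P_\infty$ consist of all polynomials with $p(0)=1$. Define
$$E_m(x,\delta)=\sup_{\|x^\delta-x\|\le\delta}\ \inf_{p\in\mathcal P_m}\|Lx-L(I-p(\widetilde L))x^\delta\|.$$
A lower bound for $E_m$ applies to every rule for selecting such nodes and stopping, even a rule that knows $x$.

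Let $J$ be the embedding of $\mathcal D(L)$, with the graph norm, into $H_1$. Then $JJ^*=\widetilde L$, and (2) is Landweber's iteration for $Jx=x^\delta$. Steepest descent, the $\nu$-methods and conjugate gradients for this equation all have the form (3) with $p\in\mathcal P_1$ (see [2], Chapters 6 and 7).

We use the source sets
$$M_\varphi=\{\varphi(\widetilde L)w:\|w\|\le1\}, \tag{4}$$
where $\varphi:(0,1]\to[0,1]$, the function $\varphi(t)/\sqrt t$ is nondecreasing, and $\varphi(1/2)>0$. For $0<\delta\le\varphi(1)$ put
$$S_m(\delta)=\sup\Big\{\frac1t\Big(\log\frac{e\varphi(t)}\delta\Big)^{1/m}:\ \varphi(t)\ge\delta\Big\},$$
with $1/\infty=0$. Note that $1\le S_m(\delta)<\infty$. Throughout, $\ell=\log(1/\delta)$.

Our upper bounds come from running (2) in cycles. Fix a finite $m$ and numbers $0<b_k\le1$ with $\sigma(n)=\sum_{k\le n}b_k^m\to\infty$. The steps of the $k$th cycle are $b_k$ times the $m$th roots of unity. After $n$ cycles the polynomial in (3) is
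$$p_n(t)=\prod_{k=1}^n(1-b_k^mt^m).$$
Fix $\tau>1$ and stop at the first $n\ge0$ with $\|x^\delta-x^\delta_{mn}\|\le\tau\delta$. For $m=1$ this is the scheme of [3]. Filters in higher powers of the operator appear in [13], and the next proof is a standard discrepancy argument (compare [10]).

**Theorem 2.1.** *If $x\in M_\varphi$ and $\|x^\delta-x\|\le\delta\le\varphi(1)$, then the cyclic scheme stops, and*
$$\|Lx-Lx_{mn}^\delta\|\le C_\tau\,\delta\sqrt{S_m(\delta)},$$
*where $C_\tau$ depends only on $\tau$.*

*Proof.* Write $S=S_m(\delta)$. We have $\varphi<\delta$ on $(0,1/S)$, so monotonicity of $\varphi(t)/\sqrt t$ gives $\varphi(t)\le\delta\sqrt{St}$ there. Together with the definition of $S$, this yields
$$\varphi(t)\le\delta\sqrt{St}\,e^{(St)^m},\qquad 0<t\le1. \tag{5}$$
Let $A=\max\{1,1/(\tau-1)\}$. Since $0\le p_n(t)\le e^{-\sigma(n)t^m}$, (5) gives $p_n\varphi\le\delta/A$ once $\sigma(n)\ge(1+A^{2m})S^m$. The stopping test is then satisfied. Hence $\sigma(n)\le3A^{2m}S^m$ at the stopping index. From $1-p_n(t)\le\min\{1,\sigma(n)t^m\}$ and (1),
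$$\|L(I-p_n(\widetilde L))(x^\delta-x)\|\le\delta\,\sigma(n)^{1/(2m)}\le A\delta\sqrt{3S}.$$
The stopping test also gives $\|p_n(\widetilde L)x\|\le(\tau+1)\delta$. Splitting (1) at $t=1/S$, we obtain
$$\|Lp_n(\widetilde L)x\|^2\le S(\tau+1)^2\delta^2+\sup_{t<1/S}\frac{\varphi(t)^2}t\le\big((\tau+1)^2+1\big)S\delta^2.\qquad\square$$

If the cycle length satisfies $m\ge\log\log(e/\delta)$, then $S_m\le eS_\infty$. Complex nodes therefore give the error $O(\delta\sqrt{S_\infty(\delta)})$, with one inversion and without knowledge of $\varphi$. We are concerned only with accuracy here, and do not try to economize on steps.

## 3. A posteriori choice of nodes

In this section and the next, $L=d/ds$ in $L^2(\mathbb R)$, with domain $H^1(\mathbb R)$. Under the unitary Fourier transform, $\widetilde L$ is multiplication by $t(\omega)=(1+\omega^2)^{-1}$.

For finite $m$ and $p\in\mathcal P_m$, put
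$$s_k=\operatorname{Re}\sum_j\beta_j^k,\qquad \Lambda=\Lambda(p)=\max_{1\le k\le m}|s_k|^{1/k}.$$
The restriction on the nodes enters through the identity $s_m=\sum|\beta_j|^m$. It implies that $|\beta_j|\le\Lambda$ and that $|s_k|\le\Lambda^k$ for *all* $k$. We show that large $\Lambda$ amplifies the noise, while small $\Lambda$ leaves part of the signal unrecovered.

**Lemma 3.1.** *There is $\varepsilon>0$, depending only on $m$, with the following property. If $p\in\mathcal P_m$ and $\Lambda\ge1$, then $|1-p(t(\omega))|\ge\varepsilon$ on a subinterval of $[\sqrt\Lambda,2\sqrt\Lambda]$ of length at least $\varepsilon\sqrt\Lambda$.*

*Proof.* For $0\le u<1$,
$$g(u):=\log|p(u/\Lambda)|=-\sum_{k\ge1}\frac{a_ku^k}k,\qquad |a_k|\le1,\quad\max_{k\le m}|a_k|=1.$$
Such coefficient sequences form a compact subset of $[-1,1]^{\mathbb N}$. On this set $\max_{[1/4,1/2]}|g|$ is continuous, and it is positive by analyticity. It therefore has a positive lower bound depending only on $m$.

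Since $|g'|\le2$ on $[1/4,1/2]$, there is a subinterval of length $\varepsilon$ on which $|1-p(u/\Lambda)|\ge|1-e^{g(u)}|\ge\varepsilon$. The corresponding frequencies satisfy $\Lambda\le\omega^2\le4\Lambda$ and $|t'(\omega)|\le2t(\omega)^{3/2}\le\Lambda^{-3/2}$. This gives the asserted length. $\square$

**Lemma 3.2.** *Let $p\in\mathcal P_m$, $b>0$, $0<\eta<1$ and $K\ge\max\{1,(b\Lambda)^m\}$. Then*
$$|p(t)|\ge(\eta/e)^{C_mK}$$
*for all $t\in[0,b]$ outside at most $2^mK$ intervals of total length at most $\eta b$. Here $C_m$ depends only on $m$.*

*Proof.* Call a step large if $|\beta_j|b>1/2$. Since $\sum|\beta_jb|^m\le K$, the number $N$ of large steps is at most $2^mK$. For the same reason, the sum of $|\beta_jb|^k$ over large steps is at most $2^mK$ when $k<m$. For such $k$ we also have $|s_k|b^k\le K$. Summing over the other steps, we therefore get $|\operatorname{Re}\sum(\beta_jt)^k|\le(1+2^m)K$. The inequality
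$$\log|1-z|\ge-\sum_{k<m}\frac{\operatorname{Re}z^k}k-2|z|^m,\qquad|z|\le1/2,$$
shows that the product of their factors has modulus at least $\exp(-(m(1+2^m)+2)K)$.

For the large steps we use the Boutroux–Cartan lemma ([1], §3.4): a monic polynomial of degree $N$ has modulus at least $(H/e)^N$ outside at most $N$ discs whose radii sum to at most $2H$. Take $H=\eta b/4$. Outside the discs, the product over large steps satisfies
$$\prod|\beta_j|\,|t-\beta_j^{-1}|\ge\big(\eta/(8e)\big)^N.$$
Multiplying the two estimates proves the lemma. $\square$

One noise vector is enough to defeat every polynomial with large $\Lambda$.

**Lemma 3.3.** *For every $x\in H^1(\mathbb R)$ and $S\ge1$,*
$$E_m(x,\delta)\ge\min\Big\{\varepsilon^{3/2}\delta\sqrt S,\ \inf_{p\in\mathcal P_m,\ \Lambda(p)\le S}\|Lp(\widetilde L)x\|\Big\}.$$

*Proof.* Choose $v$ with $\hat v(\omega)=0$ for $|\omega|<\sqrt S$ and
$$|\hat v(\omega)|^2+|\hat v(-\omega)|^2=\delta^2\sqrt S\,\omega^{-2},\qquad\omega\ge\sqrt S.$$
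We also require $(\hat v(\omega),\hat v(-\omega))$ to be orthogonal in $\mathbb C^2$ to $(\hat x(\omega),\hat x(-\omega))$. Then $\|v\|=\delta$. For the data $x^\delta=x+v$ and any $p$, the squared error is
$$\|Lp(\widetilde L)x\|^2+\delta^2\sqrt S\int_{\sqrt S}^\infty|1-p(t(\omega))|^2\,d\omega.$$
If $\Lambda(p)>S$, Lemma 3.1 shows that the second term is at least $\varepsilon^3\delta^2S$. $\square$

**Theorem 3.1.** *Let $L=d/ds$ on the line and let $m$ be finite. For every nonzero $x\in H^1(\mathbb R)$ there is $c>0$ such that*
$$E_m(x,\delta)\ge c\,\delta\,\ell^{1/(2m)}$$
*for all small $\delta$. If $\hat x$ has compact support, then $E_m(x,\delta)=O(\delta\ell^{1/(2m)})$ and $E_\infty(x,\delta)=O(\delta)$.*

*Proof.* The measure $t^{-1}(1-t)\,d\|\Pi_tx\|^2$ is absolutely continuous and has mass $\|Lx\|^2>0$. Choose $\eta\in(0,1)$ so that sets of Lebesgue measure at most $\eta$ carry at most half of this mass. Apply Lemma 3.2 with $b=1$ and
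$$K=S^m=\frac{\ell}{2C_m\log(e/\eta)},$$
which exceeds $1$ for small $\delta$. If $\Lambda(p)\le S$, we obtain $\|Lp(\widetilde L)x\|^2\ge\delta\|Lx\|^2/2$. Lemma 3.3 now gives the lower bound.

If $\hat x$ has compact support, a nonzero multiple of $x$ lies in $M_\varphi$ for $\varphi(t)=\sqrt t\,\chi_{[a,1]}(t)$ and some $0<a\le1/2$. The upper bounds follow from Theorem 2.1 and the remark after it. $\square$

We next show that the cyclic scheme is best in its class, up to a constant, on every source set.

**Theorem 3.2.** *Let $L=d/ds$ on the line, let $\varphi$ be as in (4), and let $0<\delta\le\varphi(1/2)^2$. For $m=1,2,\dots,\infty$,*
$$c_m\,\delta\sqrt{S_m(\delta)}\le\sup_{x\in M_\varphi}E_m(x,\delta)\le C\,\delta\sqrt{S_m(\delta)},$$
*where $c_m>0$ depends only on $m$ and $C$ is absolute. The lower bound with $m=\infty$ also holds for the worst-case error on $M_\varphi$ of any mapping from data to approximations.*

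*Proof.* The upper bounds were proved in Section 2. The restriction on $\delta$ gives $\log(e\varphi(1/2)/\delta)\ge\frac12\log(e/\delta)$. So restricting the supremum defining $S_m$ to $t\le1/2$ loses at most a factor $2$. Fix $b\le1/2$ with $\varphi(b)\ge\delta$, and put $q=\log(e\varphi(b)/\delta)$. It suffices to force an error of order $\delta q^{1/(2m)}/\sqrt b$.

Choose $x$ of norm $\varphi(b)$ whose spectral measure $d\|\Pi_tx\|^2$ is uniform on $[b,3b/2]$. Then $x\in M_\varphi$, and $(1-t)/t\ge1/(6b)$ on this interval. Both vectors $\pm\delta x/\|x\|$ lie in $M_\varphi$ and are compatible with the data $0$. Any method errs by at least $\delta/\sqrt{6b}$ on one of them, and every method (3) does so on both. This settles the case $m=\infty$. It also settles finite $m$ when $q\le2C_m\log(8e)$.

Otherwise put $K=q/(2C_m\log(8e))$ and $S=K^{1/m}/(2b)\ge1$. Apply Lemma 3.2 on $[0,2b]$ with $\eta=1/8$. If $\Lambda(p)\le S$, then $|p|\ge e^{-q/2}$ on at least half of $[b,3b/2]$. Hence
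$$\|Lp(\widetilde L)x\|\ge\frac{\varphi(b)e^{-q/2}}{\sqrt{12b}}=\frac{\delta e^{q/2-1}}{\sqrt{12b}}\ge\frac{\delta\sqrt q}{e\sqrt{12b}}.$$
Lemma 3.3 completes the proof. $\square$

Evaluating $S_m$ gives the following exact orders. In the first row $\mu>0$, $r=2\mu/(2\mu+1)$, and the implied constants are independent of $\mu$. In the last row $0<a\le1/2$ is fixed.

| Class | $\varphi(t)$ | Positive nodes | Real nodes | Complex nodes |
|---|---|---|---|---|
| Hölder | $t^{\mu+1/2}$ | $(1+\mu)^{1/2}\delta^r$ | $(1+\mu)^{1/4}\delta^r$ | $\delta^r$ |
| Analytic | $e^{-1/\sqrt t}$ | $\delta\ell^{3/2}$ | $\delta\ell^{5/4}$ | $\delta\ell$ |
| Band-limited | $\sqrt t\,\chi_{[a,1]}(t)$ | $\delta\ell^{1/2}$ | $\delta\ell^{1/4}$ | $\delta$ |

The first row corresponds to the hypothesis of Theorem 4.1 in [3]. Its exponent $r$ exceeds the one stated there, but it is the classical Landweber exponent [2]. The new point in that row is the unavoidable growth of the constant.

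**Corollary 3.1.** *In the setting of Theorem 3.2, let $m$ be finite. The class $\mathcal P_m$ attains the optimal order $\delta\sqrt{S_\infty(\delta)}$ on $M_\varphi$ as $\delta\to0$ if and only if $\varphi(2t)\le C\varphi(t)$ on $(0,1/2]$ for some $C$.*

*Proof.* The doubling condition implies $\varphi(t)\le C'(t/t')^k\varphi(t')$ for $t'\le t$ and suitable $C'$ and $k$. Take $t'=1/(2S_\infty)$. Since $\varphi(t')<\delta$, we get $S_m=O(S_\infty)$.

Conversely, suppose $S_m\le AS_\infty$ for $\delta\le\delta_0$. If $\varphi(t)<\delta\le\delta_0$, then $S_\infty(\delta)\le1/t$, and (5) gives $\varphi(2t)\le\delta\sqrt{2A}\,e^{(2A)^m}$. Now let $\delta\downarrow\varphi(t)$. If instead $\varphi(t)\ge\delta_0$, then $\varphi(2t)\le\varphi(t)/\delta_0$. $\square$

The lower bounds for $m=1$ extend to residual functions
$$p(t)\Big/\prod_i(1+\alpha_it),\qquad p\in\mathcal P_1,\quad\alpha_i\ge0.$$
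Indeed, put $s_k=\sum\beta_j^k-\sum(-\alpha_i)^k$ and $\Lambda=s_1$. The proof of Lemma 3.1 is unchanged, and in Lemma 3.2 the denominator is at most $e^{b\Lambda}\le e^K$. This covers nonstationary iterated Tikhonov regularization of $Jx=x^\delta$. It also covers the rational Krylov methods of Kindermann, whose residual functions have this form ([7], Proposition 3). The further inversions made by these methods do not remove the loss.

## 4. A priori choice of nodes

Best constants are among the matters left open in [3]. We find them for band-limited functions, when the nodes may depend on $\delta$ and on the band but not on the data. Fix $B>0$. Let $W(p,\delta)$ be the supremum of the error of (3) over all $x$ with $\|x\|\le1$ and $\operatorname{supp}\hat x\subseteq[-B,B]$, and all $x^\delta$ with $\|x^\delta-x\|\le\delta$. It lies between the maximum and the sum of the two quantities
$$\max_{0\le\omega\le B}\omega\,|p(t(\omega))|,\qquad\delta\,\sup_{\omega\ge0}\omega\,|1-p(t(\omega))|. \tag{6}$$

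Put $a=(1+B^2)^{-1}$, and define $\lambda>0$ by $z_0=\cosh\lambda=1+2/B^2$. The constants involved are
$$\gamma_1=\lambda\sqrt a,\qquad\gamma_2=2a(\lambda\coth\lambda-1),$$
$$\theta_1=\sup_{u>0}\frac{1-e^{-u}}{\sqrt u},\qquad\theta_2=\inf_{c\ge0}\,\sup_{u>0}\frac{|1-e^{cu-u^2}|}{\sqrt u}.$$
The numbers $\gamma_m$ solve a pair of dual extremal problems for logarithmic potentials, of a kind familiar from [12].

**Lemma 4.1.** *Let $m\in\{1,2\}$ and $k_m(u)=\log|1-u|+(m-1)u$. There are probability measures $\nu$ and $\rho$ on $[a,1]$ such that $\log(1-t)$ is $\nu$-integrable and*
$$\int k_m(\beta t)\,d\nu(t)\ge-\frac{\gamma_m}m\beta^m\qquad\text{whenever }\beta^m>0, \tag{7}$$
$$\int k_m(t/r)\,d\rho(r)=-\frac{\gamma_m}m\int r^{-m}\,d\rho(r)\qquad\text{for }a\le t\le1. \tag{8}$$

*Proof.* For real $A_1,A_2$, give $z=\cos\psi$ the possibly signed distribution
$$\pi^{-1}(1-A_1\cos\psi+A_2\cos2\psi)\,d\psi,\qquad0\le\psi\le\pi, \tag{9}$$
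and let $V(\zeta)$ be the mean of $\log|z-\zeta|$. Recall the cosine expansions
$$\log|2\cos\psi-2\zeta|=\begin{cases}-2\sum_{k\ge1}k^{-1}\cos k\xi\,\cos k\psi,&\zeta=\cos\xi,\\[2pt] \xi-2\sum_{k\ge1}k^{-1}(\pm e^{-\xi})^k\cos k\psi,&\zeta=\pm\cosh\xi,\ \xi>0.\end{cases}$$
They show that on $[-1,1]$ the function $V$ equals
$$P(\zeta)=-\log2+A_1\zeta-A_2(\zeta^2-\tfrac12),$$
and that
$$V(\zeta)-P(\zeta)=\sinh\xi\,\big(f(|\zeta|)\mp A_1+A_2|\zeta|\big),\qquad\zeta=\pm\cosh\xi. \tag{10}$$
Here $f(\cosh\xi)=\xi/\sinh\xi$. The representation $f(z)=\int_0^\infty(s^2+2zs+1)^{-1}ds$ shows that $f$ is positive, decreasing and convex, with $f(1)=1$ and $f'(1)=-1/3$.

To construct $\nu$, transport (9) to $[a,1]$ by $1/t=h(z_0-z)$, where $h=B^2/2$. Note that $h\sinh\lambda=a^{-1/2}$. Integrability of $\log(1-t)$ follows from that of $\log(1-\cos\psi)$. Writing $\beta=h(z_0-\zeta)$, we have
$$\int\log|1-\beta t|\,d\nu=V(\zeta)-V(z_0),\qquad V'(z_0)=h\int t\,d\nu.$$

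For $m=1$ take $A_1=f(z_0)<1$ and $A_2=0$. Then $\nu\ge0$. By (10), $V\ge P$ on $(-\infty,z_0]$, with equality at $z_0$. So $V(\zeta)-V(z_0)\ge-A_1\beta/h=-\gamma_1\beta$ for $\beta>0$.

For $m=2$ let $A_1-A_2z$ be the tangent to $f$ at $z_0$, so that $A_1,A_2>0$. By (10) and convexity, $V\ge P$ on $\mathbb R$, and $V-P$ has a double zero at $z_0$. Thus
$$V(\zeta)-V(z_0)\ge-\beta\int t\,d\nu-\frac{A_2}{h^2}\beta^2,\qquad\frac{A_2}{h^2}=-\frac{f'(z_0)}{h^2}=\frac{\gamma_2}2.$$
We must still check that $1-A_1z+A_2(2z^2-1)\ge0$ on $[-1,1]$. At $z=1$ this is the inequality $f(1)\ge A_1-A_2$. The function is nonincreasing on $[-1,1]$ provided that
$$A_1-4A_2=f(z_0)+(4-z_0)f'(z_0)\ge0.$$
The last expression vanishes at $z_0=1$, has derivative $(4-z_0)f''(z_0)\ge0$ on $[1,4]$, and is positive for $z_0\ge4$. This proves (7).

To construct $\rho$, transport (9) to $[a,1]$ by $r=d(z_0-z)$, where $d=(1-a)/2=\sqrt a/\sinh\lambda$. Take $A_2=0$. By (10), for $a\le t\le1$,
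$$\int\log|1-t/r|\,d\rho(r)=-A_1t/d-\lambda+A_1\sinh\lambda.$$
For $m=1$ take $A_1=0$, so that $\int r^{-1}d\rho=a^{-1/2}$. For $m=2$ take $A_1=1/z_0$. Then $1-A_1z=r/(dz_0)>0$, so
$$\int r^{-1}d\rho=A_1/d,\qquad\int r^{-2}d\rho=a^{-1}\tanh\lambda.$$
Both sides of (8) equal $-\lambda$ in the first case and $\tanh\lambda-\lambda$ in the second. $\square$

**Theorem 4.1.** *For $L=d/ds$ on the line, every $B>0$, and $m\in\{1,2\}$,*
$$\lim_{\delta\to0}\ \frac{\inf_{p\in\mathcal P_m}W(p,\delta)}{\delta\,\ell^{1/(2m)}}=\theta_m\,\gamma_m^{-1/(2m)}.$$

*Proof.* Call $G$ a *profile* if $G(u)=e^{-u}$ when $m=1$, or if $G(u)=e^{cu-u^2}$ with $c\ge0$ when $m=2$.

*Lower bound.* Put $R=(\ell/\gamma_m)^{1/m}$. Suppose that along a sequence $\delta\to0$ there are $p\in\mathcal P_m$ with $W(p,\delta)\le\theta\delta\sqrt R$, where $0<\theta<\theta_m$. The bound on the first quantity in (6) gives
$$\int\log|p|\,d\nu\le-(1-o(1))\ell. \tag{11}$$
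If $m=1$, then (7) and (11) give $s_1\ge(1-o(1))R$.

If $m=2$, the bound on the second quantity in (6) and Lemma 3.1 give $\Lambda=O(R)$. Hence $s_1=O(R)$ and $s_2=O(R^2)$. For small $\delta$, steps with $|\beta_j|>R^{3/4}$ satisfy $|1-\beta_jt|\ge1$ on $[a,1]$, so (11) remains true when their factors are removed. Their moduli sum to $O(R^{5/4})$, so the remaining steps have sum $o(\ell)$. Now (7) gives
$$\sum_{|\beta_j|\le R^{3/4}}\beta_j^2\ge(2-o(1))R^2. \tag{12}$$

Choose $\kappa\in(0,1)$ and $\theta'$ with $\theta/\sqrt\kappa<\theta'<\theta_m$, and put $F(u)=p(u/(\kappa R))$. Fix $U>(\theta')^{-2}$. For $m=2$, also take $U$ larger than all the numbers $|F'(0)|$, which are bounded. By (6), for small $\delta$,
$$|1-F(u)|\le\theta'\sqrt u,\qquad0\le u\le U. \tag{13}$$
Let $u_1$ be the first zero of $F$ in $(0,U]$, or $U$ if there is none. By (13), $u_1\ge(\theta')^{-2}$. We claim that some profile $G$ lies between $1$ and $F$ on $[0,u_1)$ and satisfies $G\le1$ on $[u_1,\infty)$.

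For $m=1$ this follows from $F(u)\le e^{-s_1u/(\kappa R)}\le e^{-u}$. For $m=2$, (12) gives, for small $\delta$,
$$(\log F)''(u)=-\sum_j\frac{\beta_j^2}{(\kappa R-\beta_ju)^2}\le-2,\qquad0\le u<u_1.$$
Put $Q(u)=u^{-1}\log F(u)$. Since $\log F(u)+u^2$ is concave and vanishes at $0$, the function $Q(u)+u$ is nonincreasing. Also $Q$ is negative near $u_1$, because either $F(u_1)=0$ or $u_1>F'(0)$. Let $c$ be the zero of $Q$ in $(0,u_1)$, or $c=0$ if there is none. Then $Q(u)\ge c-u\ge0$ for $u\le c$, and $Q(u)\le c-u\le0$ for $u\ge c$. The profile $e^{cu-u^2}$ therefore proves the claim.

By the claim, (13) and $u_1\ge(\theta')^{-2}$, we have $|1-G(u)|\le\theta'\sqrt u$ for all $u>0$. This contradicts $\theta'<\theta_m$.

*Upper bound.* Fix a profile $G$. For each $n$ choose nodes $r_1,\dots,r_n\in[a,1]$ whose normalized counting measures tend weakly to $\rho$. Now define $R$ by $R^m=m^{-1}\sum r_j^{-m}$, so that $R^m/n$ has a positive limit. For $m=1$ let $p(t)=\prod(1-t/r_j)$. For $m=2$ append negative steps and let
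$$p(t)=\Big(1+\frac{Tt}{n^2}\Big)^{n^2}\prod_{j=1}^n\Big(1-\frac t{r_j}\Big),\qquad T=cR+\sum_jr_j^{-1}.$$

The kernel $k_m(t/r)$ is upper semicontinuous on $[a,1]^2$. So if $t_n\to t$, the upper limit of $n^{-1}\sum_jk_m(t_n/r_j)$ is at most the constant in (8). By compactness, and since the appended factor is at most $e^{Tt}$,
$$\max_{[a,1]}\log|p|\le-(\gamma_m-o(1))R^m. \tag{14}$$

All steps are bounded. For $m=1$ we have $s_1=R$. For $m=2$ we have $s_1=-cR$ and $s_2=2R^2+O(1)$. Expanding the logarithm shows that $(p(u/R)-G(u))/u\to0$ uniformly on each bounded interval $(0,U]$.

Take $U$ so large that $G(U)<1$. On $[0,a)$ the polynomial $p$ is positive and log-concave, with $p(0)=1$ and, for large $n$, $p(U/R)<1$. Together with (14), this gives $|p|\le1$ on $[U/R,1]$. Thus $|1-p(u/R)|/\sqrt u\le2/\sqrt U$ for $U\le u\le R$. Since $U$ can be arbitrarily large,
$$\sup_\omega\omega\,|1-p(t(\omega))|\le\Big(\sup_{u>0}\frac{|1-G(u)|}{\sqrt u}+o(1)\Big)\sqrt R.$$

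Given $\eta>0$, choose $n$ so that $\gamma_mR^m\sim(1+\eta)\ell$. By (14), the first quantity in (6) is $O(\delta)$. Letting $\eta\to0$ and taking the infimum over $G$ completes the proof. $\square$

For the steps used in [3], where $1\ge\beta_j\to0$, the maximum of $p_n$ on $[a,1]$ is $\exp(-(1+o(1))a\sigma(n))$. The same argument, with $a$ in place of $\gamma_1$, gives the constant $\theta_1a^{-1/2}$ for the best *a priori* stopping index. The best positive nodes thus gain exactly the factor $(\gamma_1/a)^{1/2}$, which tends to $\sqrt2$ as $B\to\infty$. We have not determined the best constants for nodes that depend on the data.

## 5. An illustration

The example in [3] is $L=d/ds$ in $L^2[0,1]$, with domain $H^1(0,1)$. The eigenfunctions of $\widetilde L$ are the constants and $u_j(s)=\sqrt2\cos j\pi s$, with eigenvalues $t_j=t(j\pi)$. Theorem 3.1 cannot hold here for every $x$, since nodes placed at eigenvalues recover a cosine polynomial with error $O(\delta)$. The losses do occur for the analytic function
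$$x(s)=\frac1{5-4\cos\pi s}=\frac13+\sum_{j\ge1}a_ju_j(s),\qquad a_j=\frac{\sqrt2}3\,2^{-j}.$$

**Theorem 5.1.** *For this $L$ and $x$, and each finite $m$, the quantity $E_m(x,\delta)$ has exact order $\delta\ell^{1+1/(2m)}$ as $\delta\to0$. The cyclic scheme attains this order. Moreover $E_\infty(x,\delta)=O(\delta\ell)$.*

*Proof.* Since $e^{\pi/5}<2$, a nonzero multiple of $x$ lies in $M_\varphi$ for $\varphi(t)=\sqrt t\,e^{-1/(5\sqrt t)}$. Here $S_m(\delta)=O(\ell^{2+1/m})$, so Section 2 gives the upper bounds.

For the lower bound put
$$N=\lfloor\ell/4\rfloor,\quad b=(\pi N)^{-2},\quad K=\kappa N,\quad S=K^{1/m}/b,\quad j_0=\lceil\sqrt S/\pi\rceil,$$
where $\kappa>0$ is fixed with $2^m\kappa\le1/2$ and $\kappa C_m\log(40e)\le1$. Then $S$ has order $\ell^{2+1/m}$, and $j_0/\ell\to\infty$. Take the data
$$x^\delta=x+\sum_{j\ge j_0}v_ju_j,\qquad v_j=\frac{\delta\sqrt{j_0/2}}j.$$
The noise has norm at most $\delta$, and $\sup_{j\ge j_0}a_j/v_j\to0$. Let $\delta$ be small and let $p\in\mathcal P_m$.

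Suppose first that $\Lambda(p)>S$. Lemma 3.1 provides at least $\varepsilon\sqrt S/(2\pi)$ indices $j\ge j_0$ with $|1-p(t_j)|\ge\varepsilon$. For each of them, the coefficient of $u_j$ in $x-x_n^\delta$ has modulus
$$|a_j-(1-p(t_j))(a_j+v_j)|\ge\varepsilon v_j/2.$$
Each such index contributes at least $\pi^2\varepsilon^2\delta^2j_0/8$ to $\|Lx-Lx_n^\delta\|^2$. The error is therefore at least a constant times $\delta\sqrt S$.

Suppose next that $\Lambda(p)\le S$. The $N$ points $t_j$ with $N<j\le2N$ lie in $[0,b]$ and are at least $b/(13N)$ apart. With $\eta=1/40$, the exceptional intervals in Lemma 3.2 contain at most $2^mK+13N/40<N$ of them. Hence $|p(t_j)|\ge e^{-N}$ for some such $j$. This index carries no noise, because $j_0>2N$. The error is thus at least
$$\pi j\,a_je^{-N}\ge e^{-3N}\ge\delta^{3/4},$$
which exceeds $\delta\sqrt S$ for small $\delta$. $\square$

For this function, the steps $\beta_j=1/j$ suggested in [3] give the order $\delta\log^{3/2}(1/\delta)$ under worst-case noise. No positive steps give a better order, and neither do conjugate gradients with any stopping rule. The steps $1,-1,1,-1,\dots$, with the discrepancy tested after each pair, give $\delta\log^{5/4}(1/\delta)$, and no real steps improve on that order.
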